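# A Short Proof of Universal Approximation of Mean-Field Models via Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Biswal, Elamvazhuthi and Sonthalia showed that a transformer which fits a finite particle system gives, after averaging over its inputs, a uniform approximation of the mean-field vector field. Their rate is imported from the Fournier–Guillin theorem on empirical measures. This paper gives a self-contained proof in about a page. The argument repeatedly merges two nearby points of small mass, and it uses only a pigeonhole bound and the variance of a binomial variable. The original statement contains an exponent $p$. For $p=1$ we prove it as printed, with an absolute constant. For $p\ne1$ we show that the printed statement is false, and we prove the same inequality under the hypothesis that the original proof uses. We also give a short proof of the accompanying bound on the dynamics.

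## 1 Introduction

Flocks, robot swarms and the neurons of a wide network are all large systems of identical interacting particles. A common model for them is

$$\dot z=\mathcal F(z,\mu),$$

where $z$ is the state of one particle and $\mu$ is the distribution of the population. Biswal et al. (2025), hereafter BES, learn $\mathcal F$ by training a transformer on $n+1$ particles and averaging its output over $n$ samples from $\mu$. Their main result, Theorem 4.7, bounds the uniform error of this *expected transformer* by the training error plus an explicit function of $n$.

Almost all of the difficulty lies in replacing $\mu$ by the empirical measure of the samples. For this step BES cite Fournier & Guillin (2015). Dudley (1969), Dereich et al. (2013), Boissard & Le Gouic (2014) and Weed & Bach (2019) prove estimates of the same kind through partitions at a sequence of scales. Bobkov & Ledoux (2021) use duality, Fourier series and smoothing instead.

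This paper replaces these tools by one counting observation. If $m$ points share a unit mass, then more than half of them have mass at most $2/m$, and two of those are within $O(m^{-1/d})$ of each other. Merging these two points costs $O(m^{-p/d}(mn)^{-1/2})$ in expectation. Summing over $m\le n$ gives all three rates in the theorem.

Our **contributions** are the following:

1. We prove the approximation theorem of BES without citing any result on empirical measures or optimal transport (see Theorem 3.3 and Appendix A).
2. We show that the hypothesis in BES must be corrected when $p\neq1$ (see Proposition 3.5).
3. We derive their bound on the dynamics, including existence and uniqueness, from a single ordinary differential equation (see Theorem 3.7).

Section 2 sets up the problem, Section 3 states the results, and Section 4 compares the argument with earlier ones. The proofs are in the appendices.

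### 1.1 Notation

Throughout, $\Omega\subset\mathbb R^d$ is a nonempty compact set with diameter $D$, and $\mathcal P(\Omega)$ is the set of Borel probability measures on it. We write $\|\cdot\|$ for the Euclidean norm of a vector or an array, $B_r$ for the closed ball of radius $r$ about $0$, and $X_\#\mu$ for the image of $\mu$ under a map $X$. The empirical measure of $\mathbf z\in\Omega^n$ is $\nu^n_{\mathbf z}=\frac1n\sum_i\delta_{z_i}$.

For $p>0$ and $\alpha,\beta\in\mathcal P(\Omega)$, let

$$\operatorname{cost}_p(\alpha,\beta):=\inf_\gamma\int\|y-z\|^p\,d\gamma(y,z),$$

where $\gamma$ ranges over the couplings of $\alpha$ and $\beta$. Thus $\operatorname{cost}_1$ is the Wasserstein distance $\mathcal W_1$, and $\operatorname{cost}_p=\mathcal W_p^p$ for $p\geq1$.

## 2 Problem Formulation

A vector field $\mathcal F:\Omega\times\mathcal P(\Omega)\to\mathbb R^d$ moves the population according to

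$$\partial_t\mu+\nabla_z\cdot\big(\mathcal F(z,\mu)\mu\big)=0,\qquad \mu(0)=\mu_0. \tag{1}$$

Observations of $N$ particles reveal only the finite-dimensional map

$$F_N(\mathbf z):=\big(\mathcal F(z_1,\nu^N_{\mathbf z}),\dots,\mathcal F(z_N,\nu^N_{\mathbf z})\big).$$

Given a transformer that is close to $F_{n+1}$, we want to approximate both $\mathcal F$ and the solution of (1). Errors in the vector field are measured by

$$\|\mathcal H\|_*:=\sup_{x\in\Omega}\ \sup_{\mu\in\mathcal P(\Omega)}\|\mathcal H(x,\mu)\|.$$

## 3 Theoretical Results

### 3.1 Lifting Transformers to the Space of Measures

A transformer is built from softmax attention, residual connections and position-wise ReLU networks (BES, Appendix D). We need only two facts about this class: its members are Lipschitz on bounded sets, and it contains the zero map.

**Definition 3.1** (Expected Transformer, BES). For a transformer $T:\Omega^{n+1}\to\mathbb R^{(n+1)\times d}$, set

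$$\mathcal T_n(x,\mu):=\mathbb E_{\mathbf z\sim\mu^{\otimes n}}\big[T([x;\mathbf z])_1\big].$$

Here $[x;\mathbf z]=(x,z_1,\dots,z_n)$, and the subscript selects the first output vector.

### 3.2 Assumptions

**Assumption 3.2** (Regularity of Order $p$). There is a constant $\mathscr L$ such that, for all $x\in\Omega$ and $\alpha,\beta\in\mathcal P(\Omega)$,

$$\|\mathcal F(x,\alpha)-\mathcal F(x,\beta)\|\le\mathscr L\operatorname{cost}_p(\alpha,\beta).$$

The hypothesis printed in BES, their Assumption 4.3a, is

$$\|\mathcal F(x,\alpha)-\mathcal F(y,\beta)\|\le\mathscr L\big(\|x-y\|+\mathcal W_1(\alpha,\beta)\big). \tag{2}$$

It implies Assumption 3.2 with $p=1$. For general $p$, their proof bounds the increment of $\mathcal F$ by $\mathscr L$ times the quantity estimated in Theorem 1 of Fournier & Guillin (2015). That quantity is $\operatorname{cost}_p$, so Assumption 3.2 is the hypothesis their proof uses.

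### 3.3 Approximating the Vector Field $\mathcal F$

**Theorem 3.3** (Universal Approximation). *Let $p>0$ and $n\ge1$, and let $\mathcal F$ satisfy Assumption 3.2. For a transformer $T$, put $\mathcal E:=\sup_{\mathbf z\in\Omega^{n+1}}\|T(\mathbf z)-F_{n+1}(\mathbf z)\|$. Then*

$$\|\mathcal T_n-\mathcal F\|_*\le\mathcal E+\mathscr LD^p\Big(\frac1{n+1}+C\,G(n,p)\Big), \tag{3}$$

*where $C$ depends only on $p$ and $d$, and*

$$G(n,p)=\begin{cases}n^{-1/2}&p>d/2,\\ n^{-1/2}\log(n+1)&p=d/2,\\ n^{-p/d}&p<d/2.\end{cases}$$

*For $p=1$ one can take $C=39$ in every dimension.*

*Remark 3.4.* Inequality (3) is the conclusion of Theorem 4.7 in BES. Their auxiliary exponent $q$, its excluded values and the condition $0\in\Omega$ are not needed.

BES assert (3) for a general $p$ under (2) alone. The next result shows that this is possible only for $p=1$.

**Proposition 3.5** (Necessity of the Correction). *Let $d,n\ge1$, $R>0$ and $\Omega=B_R$. There are a field $\mathcal F$ satisfying (2) with $\mathscr L=1$ and a transformer with $\mathcal E=0$ such that*

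$$\|\mathcal T_n-\mathcal F\|_*\ge\tfrac R2\,(2n+2)^{-1/d}. \tag{4}$$

For $p>1$, (4) contradicts (3) as $R\to0$. For $p<1$, it does so as $R\to\infty$. When $p>1$ and $d\ge3$, it also contradicts (3) for fixed $R$ as $n\to\infty$, so the rate itself fails. Replacing $\mathcal W_1$ by $\mathcal W_p$ in (2) does not help for $p>1$, because $\mathcal W_1\le\mathcal W_p$. Finally, (4) shows that the rate in Theorem 3.3 is optimal for $p=1$ and $d\ge3$.

### 3.4 Approximating the Mean Field Dynamics

Fix $\tau>0$ and radii $0<R<K$ with $\operatorname{supp}\mu_0\subset B_R$ and $B_K\subset\Omega$. The last inclusion is implicit in BES, who compare $\mathcal F$ and $\mathcal T_n$ on $B_K$.

**Definition 3.6.** A *Lagrangian solution in $B_K$* for a field $\mathcal H$ is a curve $\mu^{\mathcal H}(t)=X(t,\cdot)_\#\mu_0$, where $X:[0,\tau]\times B_R\to B_K$ is Borel and

$$X(t,x)=x+\int_0^t\mathcal H\big(X(s,x),\mu^{\mathcal H}(s)\big)\,ds.$$

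The following is Theorem 4.14 of BES, with an explicit threshold for $\varepsilon$.

**Theorem 3.7** (Approximation of the Dynamics). *Let $\mathcal F$ satisfy (2) and the growth bound $\|\mathcal F(x,\mu)\|\le\mathscr M\big(1+\|x\|+\int\|y\|\,d\mu(y)\big)$. Suppose that $K>(R+2\mathscr M\tau)e^{3\mathscr M\tau}$ and that $\|\mathcal T_n-\mathcal F\|\le\varepsilon\le\mathscr M$ on $B_K\times\mathcal P(B_K)$. Then $\mathcal F$ and $\mathcal T_n$ each have a unique Lagrangian solution in $B_K$, and*

$$\mathcal W_1\big(\mu^{\mathcal F}(t),\mu^{\mathcal T_n}(t)\big)\le\varepsilon t\,e^{2\mathscr Lt},\qquad 0\le t\le\tau.$$

In particular, $\varepsilon$ can be taken to be the right side of (3) with $p=1$ whenever that number is at most $\mathscr M$.

## 4 Related Works

The reduction of Theorem 3.3 to a sampling estimate is due to BES. Our contribution is the proof of that estimate, Lemma A.2. Applied to $\Phi=\mathcal W_1(\cdot,\mu)$, the lemma yields the classical bound on $\mathbb E\,\mathcal W_1(\nu^n_{\mathbf z},\mu)$, so we compare it with the proofs of that bound.

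**Nested Partitions:** The standard elementary proof has four parts. It sets up nested partitions with geometrically decreasing diameters, builds a transport across their levels, applies Cauchy–Schwarz over the cells of each level, and chooses a depth at which to stop. See Weed & Bach (2019, Propositions 1 and 4) or Chewi et al. (2024, Chapter 2).

The closest argument to ours is that of Boissard & Le Gouic (2014, Lemmas 2.1–2.3), who pass surplus mass up a tree of such partitions. We borrow the passing of surplus, the initial rounding and the binomial variance bound from this line of work. The difference is that we merge one pair at a time and let $\mu$ choose the pair. There are then no levels, and the diameter of a merged cell never has to be controlled. Each step involves one binomial variable, and the three rates come from one series.

**Duality:** The chaining proof needs Kantorovich–Rubinstein duality, entropy bounds for Lipschitz functions and the entropy integral (Chewi et al., 2024, Chapter 2). The Fourier proof of Bobkov & Ledoux (2021) needs duality, Parseval's identity, heat kernel smoothing and a lattice sum. For general measures it treats $p=1$. The short proof of Divol (2021) requires a density bounded above and below. Lemma A.2 uses none of these tools and covers every $p>0$ and every $\mu\in\mathcal P(\Omega)$.

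**Greedy Constructions:** Removing close pairs found by a packing argument is a classical way to bound Euclidean matchings and spanning trees (Avis, 1981; Steele, 1997). Merging light items first recalls Huffman (1952). We have not seen the two ideas combined to estimate sampling error. The proof of Theorem 3.7 is the standard stability argument of Dobrushin (1979), and we claim no new idea there.

**Guarantees:** The longer arguments give some things that Theorem 3.3 does not require. Fournier & Guillin (2015) allow unbounded supports and bound $\mathbb E\operatorname{cost}_p$ itself for $p>1$. Fournier (2023) obtains smaller constants. Bobkov & Ledoux (2021) improve the logarithm to its square root when $p=1$ and $d=2$.

## 5 Conclusion

The approximation rate of the expected transformer follows from merging nearby light points and summing $m^{-1/2-p/d}$ over $m\le n$. Under the printed Lipschitz hypothesis, the valid exponent is $p=1$. The rates for other exponents hold when regularity is measured by the corresponding transport cost.

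## A Proof of Theorem 3.3

Write $a=p/d$.

**Lemma A.1.** *Among any $k\ge2$ points of $\Omega$, two are at distance at most $3Dk^{-1/d}$.*

*Proof.* Let $\rho\le D$ be the smallest distance between two of the points. The open balls of radius $\rho/2$ about the points are disjoint and lie in one ball of radius $3D/2$. Comparing volumes gives $k\rho^d\le(3D)^d$. ∎

**Lemma A.2.** *Let $\Phi$ map $\mathcal P(\Omega)$ to a Euclidean space, with $\|\Phi(\alpha)-\Phi(\beta)\|\le\mathscr L\operatorname{cost}_p(\alpha,\beta)$ for all $\alpha,\beta$. Let $\mu\in\mathcal P(\Omega)$, and let $\nu=\nu^n_{\mathbf z}$ with $\mathbf z\sim\mu^{\otimes n}$. Then*

$$\mathbb E\|\Phi(\nu)-\Phi(\mu)\|\le\mathscr L(3D)^p\Big(2n^{-a}+n^{-1/2}\sum_{m=2}^n(2/m)^{1/2+a}\Big). \tag{5}$$

*Proof.* We start from the pair $(\alpha,\beta)=(\nu,\mu)$, move mass until $\alpha=\beta$, and add up the changes in $\Phi(\alpha)-\Phi(\beta)$.

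*Rounding.* Let $r=3Dn^{-1/d}$. By Lemma A.1, a subset of $\Omega$ whose points are more than $r$ apart has at most $n$ points. Take a maximal such subset and call its points *sites*. Every point of $\Omega$ is within $r$ of a site, so $\Omega$ splits into Borel cells $A_y$, one for each site $y$, with $A_y$ within $r$ of $y$.

In both measures, move the mass of each cell to its site. This changes $\Phi(\alpha)-\Phi(\beta)$ by at most $2\mathscr Lr^p$, which is the first term of (5). We now have

$$\alpha-\beta=\sum_{\text{sites }y}\big(\nu(A_y)-\mu(A_y)\big)\delta_y. \tag{6}$$

*Merging.* Suppose that $m\ge2$ sites remain, that their cells partition $\Omega$, and that (6) holds. Since $\mu$ has total mass one, more than $m/2$ of the sites satisfy $\mu(A_y)\le2/m$. There are at least two such sites, so Lemma A.1 provides distinct sites $y,y'$ with

$$\mu(A_y)\le2/m,\qquad\|y-y'\|\le3D(2/m)^{1/d}.$$

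We choose this pair using only $\mu$, so the sites and cells are never random.

Put $\Delta=\nu(A_y)-\mu(A_y)$. By (6), one of $\alpha,\beta$ has $|\Delta|$ more mass at $y$ than the other. In that measure, move this surplus from $y$ to $y'$. Both measures remain probability measures, and $\alpha-\beta$ changes by $\Delta(\delta_{y'}-\delta_y)$. Hence (6) holds again once we remove $y$ from the list of sites and replace $A_{y'}$ by $A_{y'}\cup A_y$.

This move changes $\Phi(\alpha)-\Phi(\beta)$ by at most $\mathscr L|\Delta|\,\|y-y'\|^p$. Since $n\nu(A_y)$ is binomial with parameters $n$ and $\mu(A_y)$,

$$\mathbb E|\Delta|\le(\mathbb E\Delta^2)^{1/2}\le\sqrt{\mu(A_y)/n}\le\sqrt{2/(mn)}.$$

The expected change is therefore at most $\mathscr L(3D)^pn^{-1/2}(2/m)^{1/2+a}$, which is the $m$-th term of the sum in (5).

When one site remains, its cell is $\Omega$, and (6) gives $\alpha=\beta$. The triangle inequality now yields (5). ∎

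*Proof of Theorem 3.3.* Fix $x$ and $\mu$, and let $\nu=\nu^n_{\mathbf z}$ with $\mathbf z\sim\mu^{\otimes n}$. The empirical measure of $[x;\mathbf z]$ is $\nu'=(\delta_x+n\nu)/(n+1)$, so $T([x;\mathbf z])_1$ is within $\mathcal E$ of $\mathcal F(x,\nu')$. We obtain $\nu$ from $\nu'$ by moving mass $1/(n+1)$ a distance at most $D$. Hence

$$\|\mathcal T_n(x,\mu)-\mathcal F(x,\mu)\|\le\mathcal E+\frac{\mathscr LD^p}{n+1}+\mathbb E\|\mathcal F(x,\nu)-\mathcal F(x,\mu)\|.$$

Apply Lemma A.2 to $\Phi=\mathcal F(x,\cdot)$, and use

$$\sum_{m=2}^nm^{-1/2-a}\le\int_1^nt^{-1/2-a}\,dt\le\begin{cases}1/(a-\frac12)&a>\frac12,\\ \log n&a=\frac12,\\ n^{1/2-a}/(\frac12-a)&a<\frac12.\end{cases}$$

This gives (3) with

$$C=3^p\Big(2+\frac{2^{1/2+a}}{|a-\frac12|}\Big)\ \text{ if }a\ne\tfrac12,\qquad C=3^p\Big(2+\frac2{\log2}\Big)\ \text{ if }a=\tfrac12.$$

For $p=1$, the constant is below $23$ when $d=1$, below $15$ when $d=2$, and at most $3(2+6\cdot2^{5/6})<39$ when $d\ge3$. ∎

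## B Proof of Proposition 3.5

*Proof.* Fix a unit vector $u$ and define

$$\mathcal F(x,\mu):=\Big(\inf_{\mathbf w\in\Omega^{n+1}}\mathcal W_1(\mu,\nu^{n+1}_{\mathbf w})\Big)u.$$

The distance to a set is $1$-Lipschitz, so (2) holds with $\mathscr L=1$. Moreover $F_{n+1}=0$, so the zero transformer has $\mathcal E=0$ and $\mathcal T_n=0$.

We finish with the volume argument of Dudley (1969). Let $\lambda$ be uniform on $B_R$, and let $s=R(2n+2)^{-1/d}$. Any $n+1$ balls of radius $s$ have total $\lambda$-mass at most $(n+1)(s/R)^d=1/2$. Every coupling of $\lambda$ with a measure $\nu^{n+1}_{\mathbf w}$ therefore moves at least half of the mass a distance at least $s$. Thus $\|\mathcal F(x,\lambda)\|\ge s/2$, which proves (4). ∎

## C Proof of Theorem 3.7

*Proof.* Consider the Banach space of bounded Borel maps $B_R\to\mathbb R^d$ with the supremum norm, and let $U$ be its closed ball of radius $K$. For $\mathcal H\in\{\mathcal F,\mathcal T_n\}$ and $X\in U$, put

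$$V_{\mathcal H}(X):=\mathcal H\big(X(\cdot),X_\#\mu_0\big).$$

Coupling through $\mu_0$ gives

$$\mathcal W_1(X_\#\mu_0,Y_\#\mu_0)\le\|X-Y\|_\infty, \tag{7}$$

so $V_{\mathcal F}$ is $2\mathscr L$-Lipschitz on $U$. The map $V_{\mathcal T_n}$ is also Lipschitz on $U$, because $T$ is Lipschitz on bounded sets and

$$V_{\mathcal T_n}(X)(x)=\int T\big([X(x);X(z_1),\dots,X(z_n)]\big)_1\,d\mu_0^{\otimes n}(\mathbf z).$$

Since $\varepsilon\le\mathscr M$, both maps satisfy $\|V_{\mathcal H}(X)\|_\infty\le2\mathscr M(1+\|X\|_\infty)$.

Every flow in Definition 3.6 is therefore Lipschitz in $t$ for the supremum norm. It follows that these flows are exactly the solutions in $U$ of

$$\dot X=V_{\mathcal H}(X),\qquad X(0)=\mathrm{id}.$$

By Gronwall's inequality, such a solution satisfies $\|X(t)\|_\infty\le(R+2\mathscr M\tau)e^{2\mathscr M\tau}<K$ for $t\le\tau$. It stays away from the boundary of $U$, so the Picard–Lindelöf theorem gives a unique solution on all of $[0,\tau]$.

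Let $X$ and $Y$ be the solutions for $\mathcal F$ and $\mathcal T_n$. Since $\|V_{\mathcal T_n}-V_{\mathcal F}\|_\infty\le\varepsilon$ on $U$,

$$\|X(t)-Y(t)\|_\infty\le\varepsilon t+2\mathscr L\int_0^t\|X(s)-Y(s)\|_\infty\,ds.$$

Gronwall's inequality bounds the left side by $\varepsilon te^{2\mathscr Lt}$, and (7) completes the proof. ∎
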